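# A Sharp Mixing Threshold for Universal Estimation of the Fisher Information Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Rojas showed that the Fisher information rate of a process with a finite alphabet and finite memory can be estimated from simulator output. We determine exactly how far these two restrictions can be removed. The simulator has a hidden Markov state whose transitions are differentiable in quadratic mean, and its output is an arbitrary function of that state. Let $\beta(k)$ be the mixing coefficients of the state. If $\sum_k\beta(k)/(k\log k)<\infty$, then the information rate exists, it is the limit of the rates of quantized outputs, and one fixed estimator converges to it almost surely. For real-valued outputs, all three conclusions fail under every mixing envelope for which the series diverges. In particular, no estimator is then consistent, even with adaptive queries and even among sources whose rate is known to be zero or one. For countable alphabets, the rate can be estimated whenever it exists, without any mixing condition.

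**Index Terms:** Fisher information, hidden Markov models, mixing, quantization, simulation-based inference, universal estimation.

## I. Introduction

The Fisher information matrix (FIM) sets the Cramér–Rao bound, and through it guides the choice of experiments, sensors and sample sizes. For dependent observations the relevant quantity is its limit per observation, the Fisher information rate. Many dynamic models are available only as simulators, with a hidden state, real-valued outputs and no finite memory length. For such a model it is unclear whether the rate exists, and whether simulation can reveal it.

One line of work uses the structure of the model. For hidden Markov models, the standard construction of the limiting information relies on exponential forgetting of the filter [2], [3]. Particle methods approximate the information when the model densities can be evaluated [4]. Geometric forgetting of the score is also assumed in recent work on quantizer design for systems with memory [5].

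A second line uses only samples. Berisha and Hero [6] recover the FIM of independent observations from estimated divergences, and Coulton and Wandelt [7] use compressed statistics. Shi and Rojas [1] extend the divergence approach to processes with memory by means of context-tree weighting. They prove consistency in an iterated limit and an error bound of order $n^{-1/3}$. Their theory requires a finite alphabet and an upper bound on the memory length. They leave open infinite memory, and continuous observations, which their method reaches through quantization.

This paper settles the consistency question in both directions, for simulators with a regular hidden state. The answer is governed by the condition

$$\sum_{k\ge2}\frac{\beta(k)}{k\log k}<\infty \tag{1}$$

on the mixing coefficients of that state. It holds for $\beta(k)\asymp(\log\log k)^{-a}$ exactly when $a>1$. It is thus much weaker than $\sum_k\beta(k)<\infty$, the usual condition for the central limit theorem for bounded statistics [8]. Under (1), sums of local statistics may have variance of much larger order than $n$. Our positive results use instead a statistic that is recentred and clipped at every dyadic time scale.

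Several ingredients have precedents. For a fixed sample size, refining quantizers recover the Fisher information [9]. For mutual information, quantization and the passage to a rate need not commute [10]. Our category argument follows Le Cam and Schwartz [11], and fine structure in real-valued data is a known obstacle to universal estimation [12]. Clipping goes back to Huber [13], and our tail estimate borrows the truncation in de Acosta's proof of the law of the iterated logarithm [14]. The converse is motivated by the risk of order $p\log(1/p)$ for sparse normal means [15].

We prove four results.

1. Under (1), the Fisher information rate exists for every output function, and refining quantizers recover it. No positivity, compactness or filter stability is required.
2. Under (1), one fixed estimator is strongly consistent, in a single limit, on every standard Borel alphabet.
3. On a countable alphabet, a variant is strongly consistent whenever the rate exists.
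4. On an uncountable alphabet, (1) is the exact threshold for existence, for recovery by quantization, and for consistent estimation by any method.

Section II describes the model and Section III the estimator. Section IV states the main results, Section V constructs the source behind the converse, and Section VI concludes. The proofs are in the appendices.

*Notation.* Logarithms are natural. Expectations refer to the target parameter $\theta_0$, and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ for a random variable $Z$. Euclidean and Frobenius norms are written $\|\cdot\|$. We put $Y_{i:j}=(Y_i,\dots,Y_j)$ and $\operatorname{clip}_R(x)=\max(-R,\min(x,R))$. "Uniformly integrable" is abbreviated UI.

## II. Problem Formulation

### A. The Fisher Information Rate

Let $\Theta\subset\mathbb R^d$ be open. After rescaling, it contains the closed unit ball about $\theta_0$. A family of likelihood ratios $L_\theta$ relative to $\theta_0$ is *differentiable in quadratic mean*, with square-integrable score $s$, if

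$$\mathbb E\Bigl(\sqrt{L_{\theta_0+\Delta}}-1-\tfrac12\Delta^\top s\Bigr)^2=o(\|\Delta\|^2). \tag{2}$$

Its FIM is $\mathbb E[ss^\top]$.

The observations $Y_t$ take values in a standard Borel alphabet $\mathcal A$. Fix measurable *quantizers* $q_r:\mathcal A\to\{1,\dots,r\}$ that together separate points, with $q_r$ a function of $q_{r+1}$.

**Definition II.1 (Information rates).** Let $J_n$ be the FIM of $Y_{1:n}$ at $\theta_0$, and let $J_n^{[r]}$ be that of $Y^{[r]}_{1:n}=(q_r(Y_1),\dots,q_r(Y_n))$. When the limits exist, put

$$I=\lim_{n\to\infty}\frac{J_n}{n},\qquad I^{[r]}=\lim_{n\to\infty}\frac{J_n^{[r]}}n .$$

### B. Assumptions

**Assumption II.1 (Simulator access).** An estimator with budget $n$ may request fresh stationary trajectories of total length at most $n$. The parameter and length of each request may depend measurably on earlier outputs and on private randomness.

**Assumption II.2 (Hidden state).** Under each $\theta$, $Y_t=f(X_t)$, where $(X_t)$ is a stationary Markov chain on a standard Borel space, with kernel $Q_\theta$ and marginal law $\pi_\theta$. The measurable map $f$ does not depend on $\theta$.

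Write $Q=Q_{\theta_0}$ and $\pi=\pi_{\theta_0}$.

**Assumption II.3 (Regularity).** For $\theta$ near $\theta_0$, $\pi_\theta\ll\pi$ and $Q_\theta(x,\cdot)\ll Q(x,\cdot)$ for all $x$. The ratios

$$\lambda_0=\frac{d\pi_\theta}{d\pi}(X_0),\qquad \lambda_t=\frac{dQ_\theta(X_{t-1},\cdot)}{dQ(X_{t-1},\cdot)}(X_t),\quad t\ge1,$$

satisfy (2), with scores $s_0$ and $s_t=s(X_{t-1},X_t)$, respectively.

The state space, the kernels and $f$ are unknown to the estimator. Observation noise and finitely many lags can be included in the state. The assumptions therefore cover the sources of [1], as well as regular state-space models with noisy, censored or noiseless outputs. Assumption II.3 asks that the model would be regular if its state were observed.

The mixing coefficients at $\theta_0$ are

$$\beta(k)=\int\sup_A\bigl|Q^k(x,A)-\pi(A)\bigr|\,\pi(dx).$$

They are nonincreasing. By the Markov property, $\beta(k)$ bounds $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ whenever $A$ depends on $X_{\le t}$ and $B$ on $X_{\ge t+k}$.

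### C. Problem Statement

For a positive nonincreasing sequence $b$, let $\mathcal S(\mathcal A,b)$ be the class of sources that satisfy Assumptions II.2–II.3 and have $\beta(k)=O(b(k))$. An estimator is *universal* for this class if it converges in probability to $I$ on every member for which $I$ exists. We seek all pairs $(\mathcal A,b)$ that admit a universal estimator.

## III. Hellinger-Based Estimation of the Fisher Information

### A. Relation Between the Hellinger Distance and the FIM

Put $S_n=s_1+\dots+s_n$, and let $\Lambda_m=\lambda_0\cdots\lambda_m$ be evaluated at $\theta_0+\Delta$. Differentiability in quadratic mean is preserved when information is discarded [16]. We need a version that is uniform in the block length.

**Lemma III.1 (Uniform expansion).** *Under Assumptions II.2–II.3, the $s_t$ are martingale differences and $\{\|S_n\|^2/n\}$ is UI. As $\gamma=\sqrt m\,\|\Delta\|\to0$,*

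$$\Bigl\|\sqrt{\mathbb E[\Lambda_m\mid\mathcal G]}-1-\tfrac12\Delta^\top\mathbb E[s_0+S_m\mid\mathcal G]\Bigr\|_2=o(\gamma), \tag{3}$$

*uniformly over $m\ge1$ and over σ-fields $\mathcal G\subset\sigma(X_{0:m})$.*

The proof is in Appendix A. In particular,

$$J_n=\operatorname{Cov}\bigl(\mathbb E[s_0+S_n\mid Y_{1:n}]\bigr)=O(n), \tag{4}$$

and the same formula holds for quantized outputs.

Let $P_0$ be the probability vector of $Y^{[r]}_{1:m}$ at $\theta_0$. Let $P_j$ be the corresponding vector at $\theta_0+\mathbf e_j/m$, where $\mathbf e_j$ is the $j$th coordinate vector. With square roots taken entrywise, define

$$(G_{m,r})_{jk}=4m\,\bigl\langle\sqrt{P_j}-\sqrt{P_0},\ \sqrt{P_k}-\sqrt{P_0}\bigr\rangle. \tag{5}$$

Lemma III.1 with $\gamma=m^{-1/2}$ gives

$$\sup_r\bigl\|G_{m,r}-J^{[r]}_m/m\bigr\|\longrightarrow0\qquad(m\to\infty). \tag{6}$$

For a countable alphabet, the supremum may include $r=\infty$, meaning no quantization.

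### B. The Estimator

The estimator runs stages $r=1,2,\dots$ and reports the result of the last stage completed within its budget.

**Algorithm 1 (Stage $r$).**

1. For each $m\le r$, draw $r^{r+4}$ independent trajectories of length $m$ at $\theta_0$ and at each $\theta_0+\mathbf e_j/m$.
2. Quantize them with $q_r$ and form the empirical probability vectors $\widehat P_0,\dots,\widehat P_d$.
3. Substitute these vectors in (5), and call the result $\widehat I_{m,r}$.
4. Return $\widehat I_{r,r}$.

The shorter blocks serve a variant for countable alphabets. Take $\mathcal A\subset\mathbb N$ and $q_r(y)=\min(y,r)$, and call a quantized word an *overflow* if it contains the symbol $r$. Let $\widehat m$ be the largest $m\le r$ for which every $\widehat P_j$ gives overflows mass at most $m^{-2}$. The variant returns $\widehat I_{\widehat m,r}$.

Both estimates are Gram matrices, so they are positive semidefinite. Neither uses information about the memory of the source.

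## IV. Consistency and Its Limits

### A. Existence, Quantization and Consistency

The difficulty is that block length and resolution grow together. Each fixed block is recovered by a sufficiently fine quantizer, but the required resolution could grow arbitrarily fast with the block length. Condition (1) rules this out.

**Theorem IV.1 (Existence and quantization).** *Suppose Assumptions II.2–II.3 and (1) hold. Then $I$ and all the $I^{[r]}$ exist, and*

$$J_n^{[r]}/n\longrightarrow I\qquad\text{as }\min(n,r)\to\infty .$$

*In particular, $I^{[r]}\to I$.*

**Theorem IV.2 (Strong consistency).** *Suppose Assumptions II.1–II.3 hold.*

*(a) If (1) holds, then $\widehat I_{r,r}\to I$ almost surely.*

*(b) If $\mathcal A$ is countable and $I$ exists, then $\widehat I_{\widehat m,r}\to I$ almost surely.*

Both theorems are proved in Appendix C. On a coarse time scale, the hidden chain regenerates at almost every step, apart from rare excursions whose positions are unobserved. The main step is to remove the effect of these excursions. Define

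$$w(x)=\log\log(x+e^e),\qquad\psi(x)=x\,w(x).$$

**Lemma IV.3 (Multiscale clipping).** *For every $\epsilon>0$ there is $\delta>0$ with the following property.*

*Let $x_0,x_1,\ldots\in[-1,1]$ be the concatenation of a finite, possibly empty, initial word and a sequence of i.i.d. nonempty words independent of it. Suppose that the length $\ell$ of an i.i.d. word satisfies $\mathbb E[\psi(\ell);\ell\ge2]\le\delta$, and that its letter has mean zero conditionally on $\ell=1$. Put $\tilde x_j=x_j$ if position $j$ holds one of the i.i.d. words of length one, and $\tilde x_j=0$ otherwise.*

*Then there are measurable functions $H_N$ such that, for every $A<\infty$,*

$$\limsup_{N\to\infty}\ \mathbb E\min\Bigl\{A,\ \frac1N\Bigl(H_N(x_{0:N-1})-\sum_{j<N}\tilde x_j\Bigr)^2\Bigr\}\le\epsilon^2. \tag{7}$$

The function $H_N$ does not see the word boundaries. It clips recentred sums over dyadic blocks of length $L$ at a multiple of $\sqrt{L\log\log L}$. A typical position is then unaffected at every scale, while an excursion of length $\ell$ has influence of order $\sqrt{\ell\log\log\ell}$. Condition (1) makes this influence square integrable. The details are in Appendix B.

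### B. The Converse

**Theorem IV.4 (Sharpness).** *Let $\mathcal A$ be uncountable and suppose $\sum_{k\ge2}b(k)/(k\log k)=\infty$. The following hold already for $d=1$.*

*(a) For every estimator allowed by Assumption II.1, there is a source in $\mathcal S(\mathcal A,b)$ with $I\in\{0,1\}$ on which the estimator does not converge to $I$ in probability.*

*(b) For every sequence of quantizers as in Section II, there is a source in $\mathcal S(\mathcal A,b)$ with $I=1$ and $I^{[r]}=0$ for all $r$.*

*(c) There is a source in $\mathcal S(\mathcal A,b)$ with $\liminf J_n/n=0$ and $\limsup J_n/n=1$.*

The proof is in Appendix D. Theorems IV.2 and IV.4(a) together solve the problem of Section II-C.

**Corollary IV.5 (Exact characterization).** *A universal estimator for $\mathcal S(\mathcal A,b)$ exists if and only if $\mathcal A$ is countable or $\sum_{k\ge2}b(k)/(k\log k)<\infty$.*

## V. A Source Beyond the Threshold

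The converse rests on a Gaussian location model disturbed by long, faint pulses. Fix $b$ as in Theorem IV.4. We may assume $b\le1$ and $b(k)\to0$, since an envelope bounded away from zero can be replaced by $1/\log\log(k+16)$. For $i\ge2$, put

$$\ell_i=2^{i^2},\qquad a_i=\sqrt{\frac{\log i}{\ell_i}},\qquad p_i=\sum_{j\ge i}\frac{b(\ell_j)-b(\ell_{j+1})}{j}.$$

These satisfy

$$0<p_i\le\frac1i,\qquad\sum_{j\ge i}p_j\le b(\ell_i),\qquad\sum_ip_i\log i=\infty. \tag{8}$$

The first two properties follow by telescoping. For the third, exchange the order of summation and use $j^{-1}\log j!\ge\frac12\sum_{i=2}^j1/i$. This gives $\sum_ip_i\log i\ge\frac12\sum_ib(\ell_i)/i$. The last series diverges because $\sum_{\ell_i\le k<\ell_{i+1}}1/(k\log k)=O(1/i)$.

Let $N_{i,s}$, $s\in\mathbb Z$, be independent Poisson variables with means $p_i/\ell_i$. They count the pulses of type $i$ that begin at time $s$. Each such pulse lasts $\ell_i$ steps, so

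$$c_{i,t}=\sum_{t-\ell_i<s\le t}N_{i,s}$$

of them are active at time $t$. For a set $G$ of types and independent standard normal variables $\xi_t$, define

$$U^G_t=\theta+\xi_t+\sum_{i\in G}a_i\,c_{i,t},\qquad\theta_0=0. \tag{9}$$

The hidden state consists of $\theta+\xi_t$ and the finite list of types and ages of the active pulses. Assumption II.3 holds with $s_t=\xi_t$. The initial state influences time $k$ only through pulses that survive until then. Hence

$$\beta(k)\le2\sum_{i:\,\ell_i>k}p_i\le2b(k). \tag{10}$$

**Lemma V.1 (Masking).** *For a finite nonempty set $G$, the Fisher information $J_n^G$ of $U^G_{1:n}$ satisfies*

$$\limsup_{n\to\infty}\frac{J_n^G}{n}\le\frac{3}{\sum_{i\in G}p_i\log i}+\frac1{\min G}.$$

By (8), the right-hand side can be made arbitrarily small using only arbitrarily large types. An observer who knows finitely many of the count sequences $(c_{i,t})_t$ therefore has information rate zero. An observer who knows all of them has rate one. The sources in Theorem IV.4 are obtained by attaching side channels that disclose these counts.

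## VI. Conclusion

For simulators with a regular hidden state, neither finite memory nor a finite alphabet is needed to estimate the Fisher information rate. Countable alphabets need no mixing condition once the rate exists. On uncountable alphabets, existence, recovery by quantization and universal estimation share the threshold (1).

These results concern consistency. Algorithm 1 is expensive, and we claim no finite-sample rate for it. We also do not decide whether the information rate must exist on a countable alphabet when $\beta(k)\to0$ but (1) fails.

## Appendix A. Proof of Lemma III.1

Put $\zeta_t=\sqrt{\lambda_t}-1$, and let $\mathbb E_{t-1}$ denote conditioning on $X_{0:t-1}$, with $\mathbb E_{-1}=\mathbb E$. Since $\mathbb E_{t-1}\lambda_t=1$,

$$\rho_t:=-\mathbb E_{t-1}\zeta_t=\tfrac12\mathbb E_{t-1}\zeta_t^2 .$$

By (2), $\mathbb E\rho_t=O(\|\Delta\|^2)$, and therefore $\mathbb E_{t-1}s_t=0$.

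Split $s_t$ into a bounded stationary martingale difference and one of arbitrarily small variance. The normalized sums of the first part have bounded fourth moments, and those of the second have small variance. Thus $\{\|S_n\|^2/n\}$ is UI.

It suffices to prove (3) along an arbitrary sequence of triples $(m,\Delta,\mathcal G)$ with $\gamma\to0$. Put $R_t=\sqrt{\Lambda_t}$, $R_{-1}=1$ and $\sigma=\frac12\Delta^\top(s_0+S_m)$. Both $\sigma^2/\gamma^2$ and $\rho_t/\|\Delta\|^2$ are UI along the sequence, the latter uniformly in $t$.

*Step 1 (expansion in probability).* The sums $\sum_{t\le m}\zeta_t^2$ and $\sum_{t\le m}\rho_t$ have means $O(\gamma^2)$. Orthogonality of martingale differences and (2) give $\|\sum_{t\le m}(\zeta_t+\rho_t)-\sigma\|_2=o(\gamma)$. Expanding $\log R_m$ yields

$$R_m-1=\sigma+o_P(\gamma).$$

The same estimates show that $R_t\to1$ in probability, uniformly over $t\le m$.

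*Step 2 (second moments).* Let $\tau$ be the first $t$ with $R_t>2$. As $R_t^2$ is a martingale with mean one,

$$\mathbb E(R_{m\wedge\tau}-1)^2=2\sum_{t\le m}\mathbb E[\mathbf 1_{\{\tau\ge t\}}R_{t-1}\rho_t]\le2\sum_{t\le m}\mathbb E\rho_t+o(\gamma^2)=\mathbb E\sigma^2+o(\gamma^2).$$

The inequality uses $\mathbf 1_{\{\tau\ge t\}}R_{t-1}\le2$, Step 1 and uniform integrability. In particular, $\Pr(\tau\le m)\to0$.

Put $Z=R_{m\wedge\tau}-1-\sigma$. Then $Z/\gamma$ is bounded in $L^2$ and tends to zero in probability. Since $\sigma^2/\gamma^2$ is UI, $\mathbb E[\sigma Z]=o(\gamma^2)$. The last display now gives $\mathbb EZ^2=o(\gamma^2)$. Consequently $(R_{m\wedge\tau}-1)^2/\gamma^2$ is UI, and

$$\mathbb E(R_m-R_{m\wedge\tau})^2\le2\mathbb E[R_\tau^2;\tau\le m]\le8\,\mathbb E[(R_{m\wedge\tau}-1)^2;\tau\le m]=o(\gamma^2).$$

Thus $\|R_m-1-\sigma\|_2=o(\gamma)$.

*Step 3 (conditioning).* Squaring gives $\mathbb E|\Lambda_m-1-2\sigma|=o(\gamma)$. Hence $L=\mathbb E[\Lambda_m\mid\mathcal G]$ satisfies $\sqrt L-1=\mathbb E[\sigma\mid\mathcal G]+o_P(\gamma)$. Convexity of $(\sqrt x-1)^2$ gives

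$$(\sqrt L-1)^2\le\mathbb E[(R_m-1)^2\mid\mathcal G].$$

After division by $\gamma^2$, this bound is UI, and so is $\mathbb E[\sigma\mid\mathcal G]^2$. The expansion therefore holds in $L^2$. ∎

## Appendix B. Proof of Lemma IV.3

On $[0,\infty)$, the function $w$ is increasing, concave, subadditive and at least one. It satisfies $w(2x)\le\frac54w(x)$. We first choose a large constant $\tau\ge32$, and then a small $\delta\le\frac12$. The letter $C$ denotes absolute constants. Until Step 6, the initial word is empty.

*Step 1 (a representation with short-lived perturbations).* Attach an independent word $\omega_j$, of length $\ell_j$, to every position $j\ge0$. Position $0$ is a *start*. If $j$ is a start, write $\omega_j$ there and declare $j+\ell_j$ the next start. Unused words are ignored. The resulting sequence has the required law.

Put $\nu_j=\ell_j\mathbf 1_{\{\ell_j\ge2\}}$, and for integers $a\ge1$ define

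$$L_j(a)=\min\{L\ge1:\ a+\nu_{j+1}+\dots+\nu_{j+L}\le L\}.$$

This has the law of the total size of a Galton–Watson forest with $a$ roots and offspring law $\nu$. It is finite because $\mathbb E\nu\le\delta$.

With $L=L_j(a)$, every $k\in(j,j+L)$ satisfies $k+\ell_k\le j+L$. This is clear when $\ell_k=1$. Otherwise, minimality gives $a+\nu_{j+1}+\dots+\nu_{k-1}\ge k-j$, so $L\ge k-j+\ell_k$. We obtain the following coalescence property.

> Any sequence that has a start in $(j,j+a]$, and uses the words $\omega_k$ from that start onward, has a start at $j+L_j(a)$.

Set $L_j=L_j(\ell_j)$ if $\ell_j\ge2$, and $L_j=0$ otherwise. We claim that

$$\mathbb E\psi(L_j)\le10\delta. \tag{11}$$

For independent nonnegative variables $A_k$, subadditivity of $w$ and Jensen's inequality give

$$\mathbb E\psi\Bigl(\sum_k A_k\Bigr)\le\sum_k\mathbb E\psi(A_k)+\psi\Bigl(\sum_k\mathbb EA_k\Bigr).$$

Let $Z_g$ count the descendants of one individual in the first $g$ generations. Then $Z_0=0$ and $\mathbb EZ_g\le1$. Moreover, $Z_{g+1}$ is distributed as $\nu$ plus the sum of $\nu$ independent copies of $Z_g$. Conditioning on $\nu$ gives

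$$\mathbb E\psi(Z_{g+1})\le\mathbb E\psi(\nu)+\tfrac12\mathbb E\psi(Z_g)+\mathbb E\psi(2\nu)\le5\delta+\tfrac12\mathbb E\psi(Z_g).$$

The increasing limit of $Z_g$ has the law of $L_j$, which proves (11).

*Step 2 (the statistic).* Put $h_i=\tau\sqrt{\psi(2^i)}$ and $T_{\{j\}}=x_j$. For a dyadic block $B$ of length $2^i$, $i\ge1$, with halves $B'$ and $B''$, define

$$F_B=T_{B'}+T_{B''}-c_i,\qquad T_B=\operatorname{clip}_{h_i}(F_B).$$

Choose the constants $c_i$ successively so that $\mathbb EF_{[0,2^i)}=0$. Let $T_N$ be the sum of $T_B$ over the maximal dyadic blocks in $[0,N)$, and put $H_N=T_N-\mathbb ET_N$.

Changing one letter changes any $F_B$ or $T_N$ by at most $2$. Changing letters within an interval of length $L\ge2$ changes it by at most

$$28\tau\sqrt{\psi(L)}. \tag{12}$$

To see this, take $2^{k-1}<L\le2^k$. Up to a constant, each statistic is a sum over disjoint dyadic blocks, with at most two of each length. Blocks shorter than $2^k$ contribute a change of at most $4\sum_{i<k}h_i\le10h_k$. The sum over the other blocks is 1-Lipschitz in each statistic of level $k$. At most two of those change, which contributes at most $4h_k$. Finally, $h_k\le2\tau\sqrt{\psi(L)}$.

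Put $K_j=28\tau\sqrt{\psi(L_j)}$. By (11), $\mathbb EK_j^2\le C\tau^2\delta$, and we require this to be at most one. Resample $\omega_j$ independently, and mark the new quantities with a prime. Coalescence and (12) give

$$|F_B-F_B'|,\ |T_N-T_N'|\le2+K_j+K_j'. \tag{13}$$

*Step 3 (summable tails).* Write $F=F_{[0,2^i)}$ as the sum of its martingale differences $D_j=\mathbb E[F-F'\mid\omega_{\le j}]$, $j<2^i$. Since $K_j$ depends only on $\omega_{\ge j}$, (13) yields

$$|D_j|\le V_j:=3+\mathbb E[K_j\mid\omega_j].$$

The $V_j$ are i.i.d., and $\mathbb EV_j^2\le16$.

Put $t_i=\sqrt{2^i/w(2^i)}$. Split $D_j$ according to whether $V_j\le t_i$, and centre both parts conditionally on $\omega_{<j}$. Freedman's inequality [17] states that a martingale with increments bounded by $M$, and predictable quadratic variation at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2Mx)\}$. Apply it to the first part, with $M=2t_i$, $v=16\cdot2^i$ and $x=h_i/4$. Apply Markov's inequality to the second part. This gives

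$$\Pr(|F|>h_i/2)\le2e^{-\tau w(2^i)/32}+\frac{8t_i}{\tau}\,\mathbb E[V_0;V_0>t_i].$$

Now $e^{w(2^i)}\ge\max(e,i\log2)$. Also $t_{i+1}\ge\sqrt{8/5}\,t_i$, so $\sum_{i:\,t_i<v}t_i\le Cv$. Therefore

$$\sum_{i\ge1}\Pr\bigl(|F_{[0,2^i)}|>h_i/2\bigr)\le\eta(\tau), \tag{14}$$

where $\eta(\tau)\to0$ as $\tau\to\infty$, independently of the law of the words.

*Step 4 (most positions are never clipped).* Call $j$ *safe* if $|F_B|\le h_i-2$ for every dyadic block $B\ni j$ of length $2^i\ge2$.

For $B=[s,s+2^i)$, let $F_B^\circ$ be computed from the sequence restarted at $s$ with the same words. It has the law of $F_{[0,2^i)}$. If $s$ is a start, then $F_B=F_B^\circ$. Otherwise $k<s<k+\ell_k$ for some start $k$, and coalescence gives $|F_B-F_B^\circ|\le K_k$.

Suppose $j$ is unsafe although $|F^\circ_B|\le h_i/2$ for all blocks containing it. Then $K_k>h_i/4$ for one of the pairs $(B,k)$ just described. This implies $2^i<112^2L_k$, and hence $0<j-k\le CL_k$. The probability that any $k$ satisfies the last condition is at most

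$$\sum_{a\ge1}\Pr(CL_0\ge a)\le C\,\mathbb EL_0 .$$

This one bound covers all scales simultaneously. By (11) and (14),

$$\Pr(j\text{ is unsafe})\le\eta(\tau)+C\delta. \tag{15}$$

*Step 5 (comparison with the words of length one).* The $\tilde x_j$ are martingale differences for the filtration generated by the words, and $\mathbb E[\tilde x_j'\mid\omega_{\le j}]=0$. Thus the $j$th martingale difference of $H_N-\sum_{k<N}\tilde x_k$ is

$$\mathbb E\bigl[T_N-T_N'-(\tilde x_j-\tilde x_j')\mid\omega_{\le j}\bigr].$$

The expression inside the expectation vanishes if $j$ is safe and $\ell_j=\ell_j'=1$. In that case at most one letter changes, and the change passes unaltered through every clipping operation. In all other cases the expression is bounded by $4+K_j+K_j'$.

Orthogonality, Jensen's inequality and (15) give

$$\frac1N\,\mathbb E\Bigl(H_N-\sum_{j<N}\tilde x_j\Bigr)^2\le C\bigl(\eta(\tau)+\tau^2\delta\bigr).$$

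The right-hand side is at most $\epsilon^2$ for large $\tau$ and sufficiently small $\delta$.

*Step 6 (the initial word).* Build the delayed sequence from the same words $\omega_j$, and keep the same functions $H_N$. By coalescence with $j=-1$, the two sequences have a common start at an almost surely finite time and agree afterwards. By (12), the values of $H_N-\sum_{j<N}\tilde x_j$ for the two sequences differ by at most a finite random variable that does not depend on $N$. Bounded convergence gives (7). ∎

## Appendix C. Proofs of Existence and Consistency

### A. Regeneration

We use Nummelin splitting [18, Ch. 5]. Suppose $Q^g(x,\cdot)\ge\alpha\mathbf 1_D(x)\mu$ for a probability measure $\mu$. Conditionally on the chain, mark disjoint $g$-step transitions independently. A transition from $x$ to $x'$ is marked with probability

$$\alpha\mathbf 1_D(x)\frac{d\mu}{dQ^g(x,\cdot)}(x').$$

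Given the history up to its beginning, a marked transition ends with law $\mu$.

**Lemma C.1.** *If $\beta(k)\to0$, then for every $\eta\in(0,1)$ there are $g$, $D$ and $\mu$ such that $\pi(D)\ge1-\eta$ and $Q^g(x,\cdot)\ge(1-\eta)\mu$ for all $x\in D$.*

*Proof.* The total variation distance from $Q^k(x,\cdot)$ to $\pi$ is nonincreasing in $k$. It therefore tends to zero on an absorbing set of full measure, to which we restrict the chain. The chain is then $\pi$-irreducible. By the existence of small sets [18, Thm. 5.2.2], there is a minorization $Q^{g_0}(x,\cdot)\ge\alpha\mathbf 1_{D_0}(x)\mu_0$ with $\alpha\pi(D_0)>0$.

The marks of consecutive $g_0$-step transitions form a stationary ergodic sequence with positive mean. So there are an integer $k_0$ and a set $D$ with $\pi(D)\ge1-\eta$ such that, from any $x\in D$, one of the first $k_0$ transitions is marked with probability at least $1-\eta/2$. Decomposing at the first mark gives, for $x\in D$ and $g\ge k_0g_0$,

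$$Q^g(x,\cdot)\ge(1-\eta/2)\bigwedge_{k=1}^{k_0}\mu_0Q^{g-kg_0}.$$

Each of these finitely many measures tends to $\pi$ in total variation. The mass of their minimum therefore tends to one as $g\to\infty$. ∎

Fix $\eta\le\frac14$ and take $g,D,\mu$ from the lemma. Divide the two-sided stationary chain into blocks

$$\Xi_j=X_{j(m+g):\,j(m+g)+m}.$$

Let $\chi_j$ be the mark of the $g$-step transition into block $j$. Then $\Pr(\chi_j=0)\le2\eta$. The indices with $\chi_j=1$ cut $(\Xi_j)_{j\ge0}$ into an initial piece and i.i.d. cycles independent of it. Let $\ell$ be the number of blocks in a cycle.

**Lemma C.2.** *Under (1), $\mathbb E[\psi(\ell);\ell\ge2]\le C\eta$ for all sufficiently large $m$, where $C$ is an absolute constant.*

*Proof.* For the stationary renewal sequence $(\chi_j)$,

$$u(n):=\Pr(\chi_1=\dots=\chi_n=0)=\frac{\mathbb E(\ell-n)^+}{\mathbb E\ell},\qquad\mathbb E\ell\le2 .$$

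Among $3n$ consecutive marks, the first $n$ and the last $n$ depend on portions of the chain at least $nm$ steps apart. Hence

$$u(3n)\le u(n)^2+\beta(nm)\le\tfrac12u(n)+\beta(nm).$$

Summing this recursion gives

$$\sum_{i\ge0}\frac{u(3^i)}{i+1}\le4\eta+2\sum_{i\ge0}\frac{\beta(3^im)}{i+1}.$$

By condensation, (1) says that the last series is finite for $m=1$. By dominated convergence, it tends to zero as $m\to\infty$. Finally, for every integer $\ell\ge2$, the terms with $3^i\le\ell/2$ show that

$$\sum_{i\ge0}\frac{(\ell-3^i)^+}{i+1}\ge c\,\psi(\ell)$$

for an absolute constant $c>0$. Taking expectations completes the proof. ∎

### B. Proof of Theorem IV.1

Fix $v\in\mathbb R^d$. Put $W_n=v^\top S_n/\sqrt n$ and $M=\mathbb E(v^\top s_1)^2$, and define

$$e_n=\bigl\|W_n-\mathbb E[W_n\mid Y_{1:n}]\bigr\|_2,\qquad e_*=\liminf_ne_n .$$

Define $e_n^{[r]}$ in the same way from the quantized outputs. By (4), uniformly in $r$,

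$$v^\top J_n^{[r]}v/n=M-(e_n^{[r]})^2+o(1), \tag{16}$$

and likewise without quantization. We show that for every $\epsilon>0$ there is $r$ with

$$\limsup_ne_n^{[r]}\le e_*+8\epsilon. \tag{17}$$

*Step 1 (choice of constants).* By uniform integrability, choose $R$ with $\|W_n-\operatorname{clip}_R(W_n)\|_2\le\epsilon$ for all $n$. Take $\delta$ from Lemma IV.3 for accuracy $\epsilon/(2R)$. Choose $\eta\le\frac14$ with $C\eta\le\delta$, where $C$ is the constant in Lemma C.2, and with $8R\eta+2R\sqrt\eta\le\epsilon$. Since (1) forces $\beta(k)\to0$, Lemma C.1 supplies $g$.

Next choose $m$ so that Lemma C.2 applies, $gM/m\le\epsilon^2$ and $e_m\le e_*+\epsilon$. By martingale convergence, choose $r$ with $e_m^{[r]}\le e_m+\epsilon$.

*Step 2 (block predictors).* Let $B_j$ and $\phi_j$ be the translates to block $\Xi_j$ of

$$B_0=W_m,\qquad\phi_0=\mathbb E\bigl[\operatorname{clip}_R(W_m)\mid Y_{1:m}^{[r]}\bigr].$$

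Then $|\phi_0|\le R$, $|\mathbb E\phi_0|\le\epsilon$ and $\|B_0-\phi_0\|_2\le e_*+3\epsilon$. Put

$$c=\mathbb E[\phi_0\mid\chi_0=\chi_1=1],\qquad\tilde\phi_j=\chi_j\chi_{j+1}(\phi_j-c).$$

Since $\Pr(\chi_0\chi_1=0)\le4\eta$, we have $|c|\le\epsilon+8R\eta$. Therefore $\|\tilde\phi_0-\phi_0\|_2\le2\epsilon$.

Both $B_j$ and $\tilde\phi_j$ are martingale differences for the filtration $\sigma(\Xi_{\le j},\chi_{\le j+1})$. For $B_j$, the block evolves according to $Q$ once its first state is given. For $\tilde\phi_j$, use regeneration on $\{\chi_j=1\}$ and the definition of $c$.

Let $N=\lfloor n/(m+g)\rfloor$. The terms of $W_n$ outside the first $N$ blocks have total $L^2$ norm at most $\epsilon+o(1)$. By orthogonality,

$$\Bigl\|W_n-\sqrt{m/n}\sum_{j<N}\tilde\phi_j\Bigr\|_2\le e_*+6\epsilon+o(1). \tag{18}$$

*Step 3 (removing the marks).* The sequence $x_j=(\phi_j-c)/(2R)$ satisfies the hypotheses of Lemma IV.3, with $\tilde x_j=\tilde\phi_j/(2R)$. The predictor

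$$\widehat W_n=\operatorname{clip}_R\Bigl(2R\sqrt{m/n}\;H_N(x_{0:N-1})\Bigr)$$

depends only on $Y^{[r]}_{1:n}$. Note that $|\operatorname{clip}_R(x)-\operatorname{clip}_R(y)|\le\min(2R,|x-y|)$. Combining this with (7), (18) and the choice of $R$ gives

$$\|W_n-\widehat W_n\|_2\le e_*+8\epsilon+o(1).$$

This proves (17).

*Step 4 (limits).* For $r'\ge r$ we have $e_n\le e_n^{[r']}\le e_n^{[r]}$. Thus (17) implies that $e_n\to e_*$, and that $e_n^{[r]}\to e_*$ as $\min(n,r)\to\infty$. Equation (16) and polarization give the existence of $I$ and the joint limit. Applying the existence statement to the output map $q_r\circ f$ gives the existence of $I^{[r]}$. ∎

### C. Proof of Theorem IV.2

If $\widehat P$ is the empirical vector of $N$ draws from a law $P$ on at most $K$ points, then

$$\mathbb E\bigl\|\sqrt{\widehat P}-\sqrt P\bigr\|^2\le\sum_{y:\,P(y)>0}\frac{\operatorname{Var}\widehat P(y)}{P(y)}\le\frac KN .$$

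At stage $r$, let $\Delta_r$ be the sum of $m\|\sqrt{\widehat P_j}-\sqrt{P_j}\|^2$ over $m\le r$ and $0\le j\le d$. Then $\mathbb E\Delta_r\le(d+1)r^{-2}$, so $\Delta_r\to0$ almost surely. The matrices $G_{m,r}$ are bounded, by (4)–(6). Consequently,

$$\max_{m\le r}\|\widehat I_{m,r}-G_{m,r}\|\to0\quad\text{almost surely}. \tag{19}$$

Part (a) follows from (19), (6) and Theorem IV.1.

For part (b), let $o_{m,r}$ be the largest overflow probability under $P_0,\dots,P_d$, and let $\widehat o_{m,r}$ be its empirical counterpart. The triangle inequality gives

$$\bigl|\sqrt{o_{m,r}}-\sqrt{\widehat o_{m,r}}\bigr|\le\sqrt{\Delta_r/m}.$$

For fixed $m$, $o_{m,r}\to0$ as $r\to\infty$. Hence $\widehat m\to\infty$ almost surely, and

$$\widehat m\,o_{\widehat m,r}\le2/\widehat m+2\Delta_r\longrightarrow0 .$$

The sums defining $G_{m,r}$ and $G_{m,\infty}$ agree outside the overflow words, so their entries differ by at most $16m\,o_{m,r}$. Equations (19) and (6) now give $\widehat I_{\widehat m,r}-J_{\widehat m}/\widehat m\to0$ almost surely. ∎

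## Appendix D. Proof of the Converse

### A. Proof of Lemma V.1

Write $U=U^G_{1:n}$ and $\xi=\xi_{1:n}$. The score of $U$ is $\mathbb E[\sum_t\xi_t\mid U]$. For $1-\ell_i<s\le n$, let $g_{i,s}\in\mathbb R^n$ be the restriction of $a_i\mathbf 1_{[s,s+\ell_i)}$ to $[1,n]$. Then

$$U=\xi+\sum_{i,s}N_{i,s}g_{i,s},\qquad\sum_sg_{i,s}=a_i\ell_i\mathbf 1,\qquad\|g_{i,s}\|^2\le\log i .$$

Put $\mathcal E_{i,s}=\exp(\langle g_{i,s},\xi\rangle-\|g_{i,s}\|^2/2)$. For bounded $F$, the Poisson size-bias identity and a Gaussian change of variables give

$$\frac{\ell_i}{p_i}\,\mathbb E[N_{i,s}F(U)]=\mathbb EF(U+g_{i,s})=\mathbb E[\mathcal E_{i,s}F(U)]. \tag{20}$$

Define

$$R_{i,s}=\mathcal E_{i,s}-1-\langle g_{i,s},\xi\rangle,\qquad A_i=\frac1{a_i\ell_i}\sum_s\Bigl(\frac{\ell_i}{p_i}N_{i,s}-1-R_{i,s}\Bigr).$$

By (20), $\mathbb E[A_i\mid U]=\mathbb E[\sum_t\xi_t\mid U]$. Thus $J_n^G$ is at most the second moment of any convex combination of the $A_i$.

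The Poisson variables are independent of $\xi$, and

$$\mathbb E[R_{i,s}R_{j,s'}]=e^x-1-x,\qquad x=\langle g_{i,s},g_{j,s'}\rangle .$$

For each $s$, at most $2\ell_i$ indices $s'$ give an overlapping pulse of the same type. Each has $e^x\le i\le1/p_i$. Therefore

$$\mathbb EA_i^2\le\frac{n+\ell_i}{\ell_i\log i}\Bigl(\frac{\ell_i}{p_i}+2\ell_i\,i\Bigr)\le\frac{3(n+\ell_i)}{p_i\log i}.$$

For $i<j$, we have $0\le x\le a_ia_j\ell_i\le2^{1/2-j}\log j\le1/j$. Hence $e^x-1-x\le x/j$, and summing over $s,s'$ gives $\mathbb E[A_iA_j]\le n/j$.

Taking weights proportional to $p_i\log i$ proves the lemma. ∎

We use the lemma through the following form of data processing. Suppose an output block is a function of $U_{1:n}^G$ and of variables that are independent of $\xi$ and of the pulses in $G$. Then its Fisher information is at most $J_n^G$.

### B. Proof of Theorem IV.4

All uncountable standard Borel spaces are isomorphic [19], so we may choose the output space freely.

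*Step 1 (a side channel in the fine structure).* For each $i\ge2$, partition $[0,1)$ into intervals $E_{i,c}$, $c\ge0$, with

$$|E_{i,0}|=1-2^{-i},\qquad|E_{i,c}|=2^{-i-c}\quad(c\ge1).$$

Let $\mathbf k=(k_i)_{i\ge2}$ belong to the compact metrizable space $\mathcal K=\prod_{i\ge2}(\mathbb N\cup\{\infty\})$. Conditionally on the pulses and the Gaussian noise, draw independent variables $V_{i,t}$ as follows.

- If $k_i<\infty$, then $V_{i,t}$ is uniform on $\{v\in[0,1):k_iv\bmod1\in E_{i,c_{i,t}}\}$.
- If $k_i=\infty$, then $V_{i,t}$ is uniform on $[0,1)$.

The output is $Y_t=(U_t,(V_{i,t})_i)$, where $U_t$ is (9) with all types present. Adding the $V_{i,t}$ to the state preserves Assumption II.3 and (10).

Let $\mathcal K_1$ consist of the sequences with every entry finite. For these, the output determines every count, so $J_n=n$ and $I=1$. Let $\mathcal K_0$ consist of the sequences with only finitely many finite entries. For these, Lemma V.1 and (8) give $I=0$. The set $\mathcal K_0$ is dense, and $\mathcal K_1$ is a dense $G_\delta$.

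*Step 2 (continuity).* Let $\widehat I_n$ be any estimator with budget $n$. We claim that

$$\varphi_n(\mathbf k)=\Pr\nolimits_{\mathbf k}\bigl(\widehat I_n\le\tfrac12\bigr)$$

is continuous on $\mathcal K$.

A trajectory at $\theta$ is obtained from one at $0$ by adding $\theta$ to $U_t$. So, despite adaptivity, $\widehat I_n$ is a fixed measurable function of its private randomness and of $n$ independent trajectories of length $n$ at $0$.

Condition on the private randomness, the Gaussian noise and the pulses. Almost surely, only finitely many types are active during these trajectories. For all large $i$, the density of each $V_{i,t}$ is therefore within $2^{1-i}$ of the uniform density in $L^1$, whatever the value of $k_i$. Replacing these densities by uniform ones for $i>i_0$ changes the conditional probability by an amount that tends to zero as $i_0\to\infty$, uniformly in $\mathbf k$.

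What remains is the integral of a bounded measurable function against a finite product of factors $h(k_iv)$, one for each variable. Each $h$ is bounded and periodic with mean one, and the factor is $1$ when $k_i=\infty$. Such an integral is continuous in $\mathbf k$. This is immediate for indicators of rectangles, and follows in general by approximation in $L^1$. Dominated convergence removes the conditioning and proves the claim.

*Step 3 (part (a)).* Suppose the estimator is consistent on $\mathcal K_0$. Then

$$\Bigl\{\mathbf k:\limsup_n\varphi_n(\mathbf k)=1\Bigr\}=\bigcap_j\bigcup_{n\ge j}\{\varphi_n>1-1/j\}$$

is a $G_\delta$ containing $\mathcal K_0$, and so it is dense. By Baire's theorem it meets $\mathcal K_1$. At a point of the intersection, $I=1$, while $\widehat I_n\le\frac12$ with probability tending to one along a subsequence.

*Step 4 (part (b)).* The map $y\mapsto(q_r(y))_r$ is a Borel injection of $\mathcal A$ into a product of finite sets. Its image is an uncountable Borel set, so it contains a homeomorphic copy of $\{0,1\}^{\mathbb N}$ [19, Thms. 13.6 and 15.1]. Hence there is a Borel injection $\iota:\{0,1\}^{\mathbb N}\to\mathcal A$ such that each $q_r\circ\iota$ depends on finitely many bits.

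Take any $\mathbf k\in\mathcal K_1$. Encode each coordinate of $Y_t$ by a binary sequence, interleave these sequences, and apply $\iota$. The new output still has $I=1$. Each quantized output depends only on $U_t$ and finitely many of the side channels. Lemma V.1 and (8) give $I^{[r]}=0$.

*Step 5 (a side channel that needs a long window).* For part (c) we use a different channel, built on Blackwell's example of a hidden sequence observed through its increments (see [20, Ex. 2.1]).

Fix a type $i$ and an integer $D$. Let $K_t$ be i.i.d. uniform on $(\mathbb R/\mathbb Z)^D$, independent of everything else, with coordinates indexed modulo $D$. At time $t$ the channel outputs

$$A_t=\bigl(K_t(a)-K_{t-1}(a+1)\bigr)_a\qquad\text{and}\qquad K_t(0)+\sqrt2\,c_{i,t}\pmod1 .$$

The $A_t$, $t\ge1$, are i.i.d. uniform and independent of $K_0$. Moreover, $K_t(0)-K_0(t)$ is a function of $A_{1:t}$. Observing this channel on $[1,n]$ is thus equivalent to observing $A_{1:n}$ and

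$$K_0(t)+\sqrt2\,c_{i,t}\pmod 1,\qquad1\le t\le n .$$

For $n\le D$, these data are independent of the pulses.

For large $n$, take the most frequent value in each residue class modulo $D$. The counts are finitely dependent, and $\Pr(c_{i,t}=0)=e^{-p_i}>\frac12$. So this rule recovers $K_0$, and hence every count in the window, with probability tending to one.

Including $(K_{t-1},K_t)$ in the state, independently for every type, preserves Assumption II.3 and preserves (10) for $k\ge2$.

*Step 6 (part (c)).* Starting with $n_0'=1$, choose finite sets $G_j$ and integers $n'_{j-1}<n_j<n_j'$ successively.

1. Choose $G_j$ beyond all earlier types, with $\limsup_nJ_n^{G_j}/n<1/j$. Require also that a pulse of type at least $\min G_j$ meets $[1,n_{j-1}']$ with probability at most $1/j$. Lemma V.1 and (8) allow both.
2. Choose $n_j$ with $J^{G_j}_{n_j}\le n_j/j$. Give each type in $G_j$ the channel of Step 5 with $D=n_j$.
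3. Choose $n_j'$ so that, with probability at least $1-1/j$, the channels recover all counts of types in $G_1\cup\dots\cup G_j$ on $[1,n_j']$.

Let the output consist of $U_t^G$, with $G=\bigcup_jG_j$, and all these channels.

On $[1,n_j]$, the channels of $G_j$ are independent of the pulses. Hence $J_{n_j}/n_j\le1/j$.

For $n=n_j'$, a function of the outputs equals the standard normal variable $W_n=n^{-1/2}\sum_{t\le n}\xi_t$ with probability at least $1-2/j$. Clipping that function at $R$ gives

$$\bigl\|W_n-\mathbb E[W_n\mid Y_{1:n}]\bigr\|_2\le\|W_n-\operatorname{clip}_R(W_n)\|_2+2R\sqrt{2/j}.$$

Letting $j\to\infty$ and then $R\to\infty$ shows that $J_{n_j'}/n_j'\to1$. Since $J_n\le n$ for every $n$, part (c) follows. ∎
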